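# A TURNPIKE THEOREM FOR MONOTONE RANKS WITH CROSSOVER: THE LOSS IS FINITE BUT CAN BE SUPEREXPONENTIAL

Claude

*Autonomous unpublished manuscript*

In outline, a *reproductive plan* keeps a population of competing plans and lets each multiply in proportion to its current rank. Holland (*A new kind of turnpike theorem*, Bull. Amer. Math. Soc., 1969) showed that its total loss, measured against the best rank available at each time, is finite when good plans have positive initial probability. In his later work the plans are strings, and they also exchange parts by crossover. Crossover can break up the best string, so the 1969 proof no longer applies, even if every part of that string is advantageous in every context.

To be precise, index the plans by strings $x\in\{0,1\}^n$, whose positions will be called *loci*. A population is a distribution $P_t$ on strings; thus it is infinite, as in Holland's note. There is no mutation. A *schedule* is a sequence of steps of two kinds, in any order:

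*selection* by ranks $\mu_t>0$, which gives $P_t(x)=P_{t-1}(x)\mu_t(x)/\bar\mu_t$, where $\bar\mu_t$ is the mean rank under $P_{t-1}$;

*crossover* by a distribution $\chi_t$ on sets of loci, which draws a *mask* $S$ from $\chi_t$ and two parents from $P_{t-1}$, all independently. Then $P_t$ is the law of the string that copies the first parent on $S$ and the second elsewhere.

The schedule is *monotone* if changing a 0 to a 1 never lowers a rank. The string $\mathbf 1$ is then always a best plan, and we normalize $\mu_t(\mathbf 1)=1$. Holland's loss $N$ and the *cost* $K$ are the sums over selection steps

$$N=\sum_t\Big[1-\sum_xP_t(x)\mu_t(x)\Big],\qquad K=\sum_t\ln(1/\bar\mu_t).$$

With $\epsilon=1-\mu_t$ and means taken under $P_{t-1}$, the general term of $N$ is $E[\epsilon(1-\epsilon)]/(1-E\epsilon)$, and that of $K$ lies between $E\epsilon$ and $E\epsilon/(1-E\epsilon)$. Hence

$$N\le K,\qquad\text{and}\qquad N\ge(1-\eta)K\ \text{ if all ranks are at least }1-\eta.\tag{1}$$

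This note determines, nearly exactly, how large the loss can be. Let $P_0$ be uniform. Without crossover, Holland's estimate is $N\le2/P_0(\mathbf 1)=2^{n+1}$. With crossover, the supremum over monotone schedules satisfies

$$\exp\Big(c\,\frac{n\ln n}{\ln\ln n}\Big)\ \le\ \sup N\ \le\ \exp(24\,n\ln n)$$

for all large $n$, where $c>0$ is absolute. So the turnpike theorem survives arbitrary crossover when ranks are monotone, but no fixed power of $1/P_0(\mathbf 1)$ bounds the loss. The example uses ranks and masks that change with time.

Without crossover $K\le n\ln2$; this is Haldane's cost of natural selection (J. Genetics, 1957). Eshel and Feldman (Theoret. Population Biol., 1970) showed that recombination can slow the spread of a favorable combination. If monotonicity is dropped, even constant ranks can produce cycles and chaos (Weissman, arXiv:2612.27555). The closest convergence theorems assume constant ranks together with weak selection or weak epistasis (Nagylaki, Hofbauer and Brunovský, J. Math. Biol., 1999), or linkage equilibrium (Novak and Barton, Genetics, 2017). The regret bounds of Chastain, Livnat, Papadimitriou and Vazirani (PNAS, 2014) and of Meir and Parkes (AAMAS, 2015) compare the population with a single allele, rather than with the best string. Exponential running times on monotone functions are known for algorithms driven by mutation (Doerr, Jansen, Sudholt, Winzen and Zarges, Evol. Comput., 2013). I know of no earlier finiteness theorem or superexponential example in the present setting.

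Two ideas are borrowed. Unfolding a population into pedigrees is standard; see Rabani, Rabinovich and Sinclair (Random Structures Algorithms, 1998). Programming a population by selection and crossover goes back to Pudlák (Inform. and Comput., 2001), whose selection need not be monotone.

(Finiteness depends on both parents being ranked alike. Take $n=2$, let mothers be ranked by locus 2 and transmit locus 1, and let fathers do the reverse. The uniform population then never changes and loses forever. The example below imitates this arrangement with exponentially small error.)

The upper bound will be proved by following pedigrees. Take $P_0$ uniform and $n\ge2$, and put $Z=2^n$. In the proofs of the theorems, strings other than $\mathbf 1$ may have rank zero. An *up-set* is a set of strings closed under changing 0 to 1. Using level sets, write $\mu_t(x)=\sum_{W\ni x}\omega_t(W)$, where $\omega_t$ is a distribution on nonempty up-sets.

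A *pedigree* of time 0 is a string (a *founder*), with weight $1/Z$. After a selection step, a pedigree is a pair $(a,W)$, with the string of $a$ and weight $w(a)\omega_t(W)/\bar\mu_t$. After a crossover step, it is a triple $(a,b,S)$, with the crossed string and weight $w(a)w(b)\chi_t(S)$. Here $a,b$ are pedigrees of the preceding time. A pedigree is *viable* if the string at each of its selection nodes belongs to that node's set $W$. Viable pedigrees will be called *individuals*. By induction, those of time $t$ with string $x$ weigh $P_t(x)$ in all. An individual is *perfect* if its string is $\mathbf 1$.

Each bit in the string of $a$ is a copy of one bit of one founder. Let $a^y$ be the pedigree obtained by writing $y$ into these $n$ places. It has string $y$ and the same weight as $a$. Raising founder bits preserves viability, so

$$U(a)=\{y:\ a^y\text{ is viable}\}$$

is an up-set, and $U(a^y)=U(a)$. Let $z_C$ be the string with zeros exactly on $C$. Say that $a$ *admits* $C$ if $z_C\in U(a)$, and *excludes* $C$ otherwise.

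A *line* through locus $i$ from time $s$ to time $t$ specifies a set $W$ for each intervening selection step, and a mask and a viable mate for each crossover step. The mate supplies the side not containing $i$. Attaching a line to an individual $a$ multiplies its weight by a factor that depends only on the line. If the result is viable, it is an *$i$-descendant* of $a$. It is a *$C$-descendant*, for $C\ni i$, if no mask on the line cuts $C$ in two. Empty lines are allowed. A *$C$-section* is a set of individuals, of any times, none of which is a $C$-descendant of another.

Let $\xi_{s,t}(C)$ be the sum, over steps $s+1,\dots,t$, of the probability that the mask cuts $C$. For $\emptyset\ne B\subseteq C$, let $h^C_{s,t}(B)$ be the total factor of the lines that transmit $C$ uncut and along which $z_B$ survives and ends as $z_B$. If $a$ is a perfect individual of time $s$ admitting $B$, its perfect $C$-descendants of time $t$ admitting $B$ therefore weigh $h^C_{s,t}(B)w(a)$.

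**LEMMA 1.** *In a monotone schedule, let $a$ be an individual of time $s$, and let $s\le t\le u$.*

(i) *$P_t(\mathbf 1)\ge1/Z$.*

(ii) *If $a$ excludes $C$, so do its $C$-descendants.*

(iii) *The $i$-descendants of $a$ of time $t$ weigh at most $Zw(a)$. An $\{i\}$-section of perfect individuals weighs at most 1, and at most $Zw(a)$ if its members are $i$-descendants of $a$.*

*If also $a$ is perfect and admits $B$, where $\emptyset\ne B\subseteq C$, then:*

(iv) *$h^B_{s,t}(B)\le h^C_{s,t}(B)+Z^2\xi_{s,t}(C)$;*

(v) *$h^C_{s,u}(B)\le Z\,h^C_{t,u}(B)$;*

(vi) *the $B$-descendants of $a$ of time $t$ that admit $B$ weigh at most $Z\,h^B_{s,t}(B)w(a)$.*

**PROOF.** The map $b\mapsto b^{\mathbf 1}$ preserves weight and viability and is at most $Z$-to-one. This gives (i). It also gives (vi), since it preserves $U(b)$ and changes only bits which did not come through the perfect ancestor $a$.

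For (ii), writing $z_C$ into a $C$-descendant turns $a$ into some $a^y$ with $y\le z_C$, which is not viable.

The $i$-descendants of $a$ of time $t$ weigh $w(a)v(x)$, where $x$ is the string of $a$ and $v$ is increasing. Every individual has exactly one $i$-ancestor of time $s$, so $v$ has mean 1 under $P_s$. By (i), $v\le v(\mathbf 1)\le Z$; also $v(\mathbf 1)\ge1$. Finitely many members of a section have disjoint sets of descendants at any sufficiently late time, and a perfect member weighs no more than its set. This proves (iii).

For (iv), fix $i\in B$ and classify lines by the first step that cuts $C$. The $i$-descendants produced at these steps weigh at most $Z\xi_{s,t}(C)w(a)$, and their later growth is by a factor at most $Z$.

For (v), stop the lines at time $t$. The descendants there weigh at most $Zw(a)$. Any continuation that succeeds from a string below $z_B$ also succeeds from $z_B$. ▲

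Each loss will be charged to a newly excluded set of loci. When such a set is cut, the charge will be passed to its smaller part. The difficulty is that a proper subset may be eliminated before the cut occurs, and the next definition allows for this.

It is enough to bound the cost of a finite schedule. Continue it forever with uniformly random masks, so that $\xi_{s,\infty}(C)=\infty$ when $|C|\ge2$. Put

$$\theta_k=2^{-k}Z^{-3},\qquad \kappa_k=2^{-k}Z^{-6}.$$

Let $|C|=k\ge1$. A perfect individual $a$ of time $s$ is *$C$-critical* if it admits all proper subsets of $C$ and, at some time $t\ge s$ with $\xi_{s,t}(C)\le\kappa_k$, its perfect $C$-descendants admitting $C$ weigh at most $\theta_kw(a)$. In particular this holds, with $t=s$, when $C$ is a minimal set excluded by $a$. Let $M(C)$ be the supremum of the weights of $C$-sections of $C$-critical individuals. By Lemma 1(iii), $M(\{i\})\le1$.

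**LEMMA 2.** *If $|C|=k\ge2$, then, with $B$ ranging over the nonempty proper subsets of $C$,*

$$M(C)\le2\sum_BM(B)+Z^{18}\sum_{|B|\le k/2}M(B).$$

**PROOF.** Take a $C$-section of $C$-critical individuals. Say that $B$ *preempts* a member of time $s$ if, for some $u\ge s$,

$$\xi_{s,u}(C)\le2\kappa_k\qquad\text{and}\qquad h^B_{s,u}(B)\le2\theta_k.\tag{2}$$

*Members that are preempted.* Let $\mathcal M$ consist of those preempted by a fixed $B$. They are $B$-critical, because $2\theta_k\le\theta_{|B|}$ and $\xi_{s,u}(B)\le2\kappa_k\le\kappa_{|B|}$. Let $\mathcal M_j$ consist of those with exactly $j$ proper $B$-ancestors in $\mathcal M$. Each $\mathcal M_j$ is a $B$-section, so $w(\mathcal M_0)\le M(B)$.

Every member of $\mathcal M_{j+1}$ is a $B$-descendant of some $a\in\mathcal M_j$. Fix $a$, with $u$ as in (2). The line from $a$ to such a member cuts $C$, since $\mathcal M$ is a $C$-section. There are two possibilities.

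If the first cut occurs by time $u$, the line passes through an individual produced at that cut. These individuals weigh at most $2\kappa_kZw(a)$ in all.

Otherwise the line passes through a $B$-descendant of time $u$, which admits $B$ by Lemma 1(ii). These individuals weigh at most $2\theta_kZw(a)$, by Lemma 1(vi).

The $B$-descendants of $a$ in $\mathcal M_{j+1}$ form an $\{i\}$-section for any $i\in B$. By Lemma 1(iii) they weigh at most

$$2Z^2(\kappa_k+\theta_k)w(a)\le w(a)/2.$$

Thus $w(\mathcal M_{j+1})\le w(\mathcal M_j)/2$, and $w(\mathcal M)\le2M(B)$.

*Members that are not preempted.* Let $a$ be one, of time $s$, and take $t$ from the definition of criticality. Call $u$ *eligible* if $u\ge t$ and $\xi_{s,u}(C)\le2\kappa_k$. For every eligible $u$ and every $B$, Lemma 1(iv) gives

$$h^C_{s,u}(B)\ge2\theta_k-2Z^2\kappa_k\ge\tfrac32\theta_k.$$

In particular, the perfect $C$-descendants of time $t$ that admit $B$ but exclude $C$ weigh at least $\theta_kw(a)/2$. By Lemma 1(ii) and (v), at every eligible time such descendants weigh at least

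$$\theta_k^2\,w(a)/(2Z).\tag{3}$$

Suppose that $u$ is eligible and that a mask $S$ of step $u+1$ cuts $C$ into $C_1,C_2$. Take $|C_1|\le|C_2|$, breaking ties by a fixed rule. Let $b$ be a descendant counted in (3) for $B=C_2$. Writing $z_{C_2}$ into $b$ gives an individual $b'$ of equal weight. Cross $b'$ with any perfect mate by the mask $S$, letting $b'$ supply the side containing $C_1$. The child is perfect. It excludes $C_1$, because $b$ excludes $C$. Label it by a minimal excluded subset of $C_1$; it is critical for its label.

The probabilities of cutting $C$ at the steps $u+1$, over eligible $u$, add to at least $\kappa_k$. By (3) and Lemma 1(i), the children obtained from $a$ weigh at least

$$\kappa_k\theta_k^2\,w(a)/(2Z^2)\ge Z^{-18}w(a).$$

No child is obtained twice. Indeed it determines $S$ and $b'$, hence $b$, and $b$ has only one $C$-ancestor in the section.

It remains to show that the children with a given label $B$ form a $B$-section. Suppose that one, $c'$, were a proper $B$-descendant of another, $c$. Let $c'$ be obtained from the member $a$ of time $s$. On the line of $c'$, no mask after time $s$ cuts $C$ except the last. The step producing $c$ does cut $C$, so $c$ has time at most $s$. By Lemma 1(ii), the $B$-ancestor of $c'$ at time $s$ excludes $B$. But that ancestor is of the form $a^y$, and $a$ admits $B$. This is a contradiction.

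The children labelled $B$ therefore weigh at most $M(B)$, and each label has size at most $k/2$. ▲

**THEOREM 1.** *If $n\ge2$ and $P_0$ is uniform, every monotone schedule satisfies $N\le K\le n^{24n}$.*

**PROOF.** First, $M(C)\le F_k=(4k)^kk^{19n}$ when $|C|=k$. This holds for $k=1$. Inductively, the first term in Lemma 2 is at most

$$2F_k\sum_{j\ge1}\binom kj(4k)^{-j}\le2(e^{1/4}-1)F_k<\tfrac34F_k,$$

and the second is at most $Z^{19}(4k)^{k/2}(k/2)^{19n}\le F_k/8$.

At a selection step,

$$\ln\frac1{\bar\mu_t}\le\frac{1-\bar\mu_t}{\bar\mu_t}=\sum_xP_{t-1}(x)\sum_{W\not\ni x}\frac{\omega_t(W)}{\bar\mu_t}.$$

Now $P_{t-1}(x)$ is the weight of the perfect individuals $a$ with $x\in U(a)$. So the right side is at most $Z$ times the weight of the perfect individuals $(a,W)$ with $U(a)\not\subseteq W$.

Each of these has a minimal excluded set $C$ which its parent $a$ admits. For fixed $C$, these individuals, taken over all times, are $C$-critical, and they form a $C$-section by Lemma 1(ii). Therefore

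$$K\le Z\sum_CM(C)\le Z^2F_n=16^nn^{20n}\le n^{24n}.\quad ▲$$

**COROLLARY.** *For every monotone schedule with positive ranks, and every $P_0$ with $P_0(\mathbf 1)>0$, the loss is finite.*

**PROOF.** Put two loci in the same class if only finitely many steps can separate them. The support of $P_t$ never shrinks. Choose $t_0$ after which the support is constant and no class is cut. The masks under which a set of strings is closed form a Boolean algebra. Hence the support is the product of its projections on the classes, and each projection contains the word of all ones.

Recode each class, using one new locus for every other word of its projection. Encode that word by a single zero at its locus, and the word of all ones by no zero. The resulting code strings form an up-set, so the ranks remain monotone when extended by zero.

Finally, represent each new locus by the conjunction of $\ell$ fair bits that are never separated. For large $\ell$, the density of the recoded $P_{t_0}$ with respect to this product law is increasing. One monotone selection therefore produces it from a uniform population. Theorem 1 bounds the loss after $t_0$. ▲

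The example rests on a way of ranking the two parents differently. Two rare *markers* serve as temporary sexes.

**LEMMA 3.** *Let $S,S',A,A'$ be disjoint sets of loci. Suppose the population is the product of a law $Q$ on $S\cup S'$, laws on $A$ and $A'$, and a law on the remaining loci. Let $f,g$ on $S\cup S'$, $\varphi$ on $A$, and $\varphi'$ on $A'$ be increasing 0–1 functions of positive mean. Put $p=E\varphi$ and $p'=E\varphi'$. Then three steps of a monotone schedule produce the product of:*

(i) *the normalized $S$-marginal of $(f+p'g)Q$;*

(ii) *the normalized $S'$-marginal of $(g+pf)Q$;*

(iii) *the laws on $A,A'$ conditioned on $\varphi=1$, $\varphi'=1$, and the unchanged remaining law.*

*Their cost is at least $\ln(1/\max(p,p'))$.*

**PROOF.** Select by $(\varphi f+\varphi'g)/2$, whose mean is at most $\max(p,p')$. Cross with the mask $S\cup A$, which makes the two sides independent. Then select by $\varphi\varphi'$. On the first side this conditions on $\varphi=1$, while the discarded marker $\varphi'$ has been averaged to $p'$. That gives (i), independently of the conditioned law on $A$. The second side is symmetric. ▲

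**THEOREM 2.** *There is $c>0$ with the following property. For all sufficiently large $n$ and every $\eta\in(0,1/2]$, some monotone schedule, starting from the uniform population, has*

$$N\ge\exp(c\,n\ln n/\ln\ln n).$$

*Its ranks lie in $[1-\eta,1]$, and each crossover step uses a single mask. Both ranks and masks depend on time.*

**PROOF.** We construct a counter with about $\ln n/\ln\ln n$ digits, each taking exponentially many values.

*Registers.* Let $d$ be the largest integer with $50d^{d+1}\le n$. Put $\ell=\lfloor n/(25d^d)\rfloor$ and $m=\ell d^d$. Then $d\sim\ln n/\ln\ln n$, $\ell\ge2d$, and $n/50\le m\le n/25$.

Form 25 *registers* of $m$ loci each; any other loci are idle. A register is a complete $d$-ary tree of depth $d$ whose leaves are blocks of $\ell$ loci. A leaf has *value* 1 if all its bits are 1. An internal node has value 1 if at most one child has value 0. Values are increasing functions of the bits.

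Given positive numbers $o_0,\dots,o_d$, define a *register law* from the leaves upward. At a leaf start with the uniform law, and at an internal node start with the product of its children's laws. Then reweight according to the node's value, so that the odds of value 1 are $o_j$, where $j$ is its depth.

Two facts will be used repeatedly. As long as a subtree is uncut and enters the ranks only through its value, its law given that value is unchanged and remains conditionally independent of all other loci. Also, monotone selection can raise the odds of an independent subtree to any larger number.

Set

$$\alpha_d=2^{1-\ell},\qquad\alpha_j=\alpha_{j+1}^{\,d-2},\qquad\alpha=\alpha_0,\qquad\delta=16\alpha^2.$$

Since $(1-2/d)^d\ge1/16$ for $d\ge4$, we have $\alpha\le2^{-m/32}$. If $d$ independent children have odds $o\le2\alpha_{j+1}$, their parent has odds at most

$$o^d+do^{d-1}\le(d+1)2^{d-1}\alpha_{j+1}^{\,d-1}\le\alpha_j.\tag{4}$$

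A uniform leaf has odds at most $\alpha_d$. Monotone selection can thus prepare all registers independently, with parameters $(\alpha_0,\dots,\alpha_d)$.

*A renewable supply of markers.* Call two registers a *spent pair* if their law is the product of two register laws conditioned on at least one root having value 1. The schedule runs in *rounds*. Between rounds there are four spent pairs, sixteen *free* registers with register laws, and one *working* register. These components are independent. The first four spent pairs are made by selection. For now assume that every root parameter outside the working register lies in $[\alpha,2\alpha]$.

Four free registers with root values $u,v,u',v'$ provide the marker $(u\vee v)(u'\vee v')$. Its mean is at most $\delta$, and its use in Lemma 3 leaves two spent pairs. A round begins by using eight free registers for any desired application of Lemma 3 within the working register. In an *idle* round we just spend these eight by selection.

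There are now eight spent pairs, with root values $(u_i,v_i)$. Apply Lemma 3 to them, using the other eight free registers as markers. Let $S$ consist of the first member of each pair and $S'$ of the second, and take

$$f=\prod_{i=1}^8v_i,\qquad g=\prod_{i=1}^8u_i.$$

Let $\pi$ be the product law of these sixteen registers before conditioning. Each of $f=1$ and $g=1$ implies the conditioning event. So the new law of $(u_1,\dots,u_8)$ is a mixture of its law under $\pi$ and the point mass at all ones, in the ratio $\pi(f):p'\pi(g)$. The odds of $u_i$ therefore exceed its former root parameter by

$$\frac{p'\pi(g)}{\pi(f)\,\pi(u_i=0)}\le2^9\delta.\tag{5}$$

The same bound holds for $v_i$. Make the sixteen registers independent by crossing with each in turn as the mask. They are now free, four pairs are spent, and the round is complete.

Every register spent before a round is free after it. Thus, whenever the working register has a register law, it can exchange roles with any other after at most one idle round.

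*Opening a node.* Suppose a subtree of the working register, rooted at depth $j-1$, is independent of everything else and has its law as defined above, with $o_j\le2\alpha_j$. Select for value 1 at its root. This erases the parameter $o_{j-1}$. The values of its children now have the following law, with $o=o_j$:

$$\text{weight }o\text{ for all ones;}\qquad\text{weight 1 for each pattern with a single zero.}\tag{6}$$

Suppose $r$ siblings have a law of form (6), with $2\le r\le d$ and $o\le1$. Use one round, taking $S$ to be the subtree of one sibling and $S'$ the subtrees of the others. Let $g$ be the value of the first, and $f$ the product of the values of the others. By Lemma 3 the first becomes independent, with odds

$$o+p'(o+r-1)\le o+d\delta.$$

The others again have a law of form (6), with parameter $o+p(o+1)\le o+2\delta$.

After $d-1$ rounds all the children are independent, with odds at most $o_j+3d\delta$. For large $n$ this is below 1, so the condition $o\le1$ holds throughout. Raise all their odds to exactly $o_j+3d\delta$. This operation will be called *opening* the node.

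*The counter.* Suppose that $o_i\le2\alpha_i$ for $1\le i\le d$, and choose $j\ge1$ with $o_j+3d\delta\le2\alpha_j$. Open the root, then every node of depth 1, and so on through depth $j-1$. This takes $d^j-1$ rounds and leaves the nodes of depth $j$ independent. Working upward, raise the odds at depths $j-1,\dots,0$ to $\alpha_{j-1},\dots,\alpha_0$, as (4) permits. The result is a register law with parameters

$$(\alpha_0,\dots,\alpha_{j-1},\ o_j+3d\delta,\ o_{j+1},\dots,o_d).\tag{7}$$

Put $q=\lfloor\alpha/(3d\delta)\rfloor$, so that $q\ge2^{m/40}$ for large $n$. For $1\le j\le d$ write $o_j=\alpha_j+3d\delta e_j$, with digits $e_j\in\{0,\dots,q-1\}$. All these parameters are at most $2\alpha_j$. Operation (7), at the first digit that is less than $q-1$, adds one to a $d$-digit number in base $q$. Each register can therefore be incremented $q^d-1$ times.

Increment the 25 registers in rotation. Each increment restores that register's root parameter to $\alpha$. At most $25d^d$ rounds pass before its first increment, or between two of its increments. By (5), its root parameter gains at most $25d^d\cdot2^9\delta\le\alpha$ meanwhile, for large $n$. This establishes, by induction on the rounds, the assumption on root parameters made above.

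Every round costs at least $\ln(1/\delta)\ge1$. Hence

$$K\ge25(q^d-1)\ge4\cdot2^{nd/2000}.$$

The schedule is finite and all its mean ranks are positive. Replacing each $\mu_t$ by $(1-\zeta)\mu_t+\zeta$, with $\zeta>0$ small enough, makes the ranks positive and by continuity retains half the cost. Next replace each selection step by $r$ successive steps using the $r$th root of its ranks. This preserves both the resulting population and the cost. For large $r$ all ranks are at least $1-\eta$, and (1) gives $N\ge2^{nd/2000}$. ▲

The two bounds differ by a factor $\ln\ln n$ in the exponent, and I have not closed this gap. Some linkage between loci is essential to the example. Indeed, suppose every selection is followed by crossover with a uniformly random mask. Then any given locus of a newly excluded set is cut off at once with probability at least $1/Z$. The children constructed in Lemma 2 pass the charge directly to that locus, at a factor $Z^2$, and the proof of Theorem 1 gives $K\le Z^4=16^n$. Whether constant monotone ranks can produce a superexponential loss is left open.
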